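# What Interaction Adds to Aggregation in Compound AI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many compound AI systems feed the responses of one copy of a model into later calls to other copies. We determine what such interaction can achieve in the principal-agent framework of Ananthakrishnan and Jagadeesan, where outputs are $M$-dimensional, the model obeys $L$ conic constraints, and prompts reward only coarse features. We let a reward score the features of additions and intersections of an agent's output with earlier outputs. This creates a new mechanism, *feature refinement*, and leads to three results. First, a nonzero output can be elicited exactly when it is feasible and lies in the smallest lattice that is stable under feature refinement, and $M+1$ calls then suffice. Second, the worst-case number of rounds needed is $2^L$ up to factors polynomial in $L$, however large the output space is. Third, allowing any one further piecewise-linear aggregation rule, such as union or majority vote, makes every nonzero feasible output elicitable.

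## 1 Introduction

A compound AI system queries several copies of a model and combines what they return. The simplest systems do this once: the copies answer in parallel, and a rule merges the answers. Other systems take several turns. In debate [Du et al., 2024], for example, each copy reads earlier answers before giving its own. Turns are costly because they cannot run in parallel. Their benefit is also disputed: Choi et al. [2025] attribute most of the gains of debate to voting.

Ananthakrishnan and Jagadeesan [2026], henceforth AJ, introduced a framework in which such questions have exact answers. Each agent maximizes a reward over a cone of feasible outputs, which models limited capability. The reward sees only a few features of the output, which models limited prompt engineering. AJ characterize when a given aggregation of independently prompted outputs yields something that no single prompt can. They leave open the multi-turn setting, in which rewards depend on other agents' outputs. There a designer faces three basic questions. Which outputs can be obtained at all? How many turns does it take? How do the answers depend on the aggregation rules?

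In this work, we answer these questions in a multi-turn model built from AJ's own components: their features, monotone rewards, and their two aggregation rules, addition and intersection (Section 2). The new element is that aggregation may take place before an output is scored. In a reference-generation task, an agent might be asked to extend one draft and be scored on the topics that the extended draft shares with a second draft.

Such calls implement a mechanism that we call *feature refinement* (Section 3). Earlier outputs divide the output dimensions into blocks, and the designer can then reward each feature on each block separately. The sharper rewards draw out new outputs, which divide the dimensions further.

We prove that this process accounts for all of the power of interaction (Theorem 4.2). It ends at a subspace $V^*$, and the elicitable outputs are exactly the nonzero feasible points of $V^*$. One consequence is an all-or-nothing law for generic models whose outputs have full support: if prompting can change the direction of the output at all, then three calls can elicit any feasible output (Corollary 4.4). We also settle the dependence on the aggregation rules. Further concave rules change nothing, while any new piecewise-linear rule removes the prompting limitation completely (Theorem 4.7).

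Finally, we show that the number of turns needed is governed by the model's capability limitations (Section 5). With $L$ constraints, $O(L^2 2^L)$ rounds always suffice, regardless of the number of output dimensions and features. Some instances with two features require $\Omega(2^L/L^{5/2})$ rounds, no matter how many agents work in parallel.

### 1.1 Related Work

**Aggregation across multiple models.** The closest work is AJ, whose mechanisms (feasibility expansion, support expansion and binding set contraction) act on outputs after they have been produced. Feature refinement instead changes what later agents can be made to produce. Our results describe the whole set of outputs available to a designer, rather than testing one given operation.

**Principal-agent models and reward design.** The single-agent theory is due to Kleinberg and Raghavan [2019], and AJ extended it to conic constraints. Their duality argument is the starting point of ours. Alon et al. [2020] evaluate heterogeneous agents with a common rule. Harris et al. [2021] show that repeated evaluation incentivizes more behaviors when an agent's effort accumulates in an internal state. Our agents have no state and are each called once. Rewards that depend on other agents' outputs are classical [Holmström, 1982].

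**Techniques.** The structure of vector lattices and of cones closed under minima is classical [Kakutani, 1941; Choquet and Deny, 1957]. Our refinement process resembles color refinement for linear programs [Grohe et al., 2014], though it splits coordinates by optimal solutions rather than by matrix entries. Our lower bound uses long induced paths in Kneser graphs [Kohayakawa, 1991; Ning, 2026].

## 2 Model

We write $\|\cdot\|$ for the $\ell_1$ norm, $\wedge$ for the coordinatewise minimum, and $V_+$ for the nonnegative vectors in a subspace $V$. The vector $x_B$ agrees with $x$ on $B\subseteq[M]$ and is zero elsewhere.

### 2.1 Outputs and features

Following AJ, the feasible set is
$$\mathcal X=\{x\in\mathbb R^M_{\ge0}: Cx\le 0\},\qquad C\in\mathbb R^{L\times M}.$$
The features are $F_j(x)=f_j(\alpha_jx)$, where $\alpha_j$ is the $j$th row of $\alpha\in\mathbb R_{\ge0}^{N\times M}$ and $f_j$ is continuous and strictly increasing. We add one assumption, which holds in AJ's three motivating examples.

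**Assumption 2.1.** Every dimension affects some feature; that is, $\alpha$ has no zero column.

**Definition 2.2 (Efficiency).** Given a nonnegative matrix $\beta$, an output $x\in\mathcal X$ is *$\beta$-efficient* if no $x'\in\mathcal X$ has $\beta x'\ge\beta x$ and $\|x'\|<\|x\|$. We write $\mathrm{Eff}(\beta)$ for the set of these outputs.

Proposition B.1 of AJ says, in equivalent terms, that a single prompt elicits exactly the nonzero points of $\mathrm{Eff}(\alpha)$.

### 2.2 Aggregation rules

A *rule* is a continuous, positively homogeneous function $g:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$, applied to $k$ vectors coordinate by coordinate. Some restriction of this kind is needed, since an arbitrary aggregator could ignore its inputs and print the target.

A rule is *basic* if it is composed of *addition* (sums with nonnegative weights) and *intersection* ($\wedge$). Equivalently, it is a minimum of finitely many linear forms with nonnegative coefficients. A rule is *piecewise linear* if at every point it agrees with one of finitely many linear forms. Union (the maximum), majority vote (the median of three) and difference ($\max(s-r,0)$) are piecewise linear but not basic.

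### 2.3 Multi-turn elicitability

A system proceeds in rounds, with finitely many calls in each. The *history* $h$ of a call is the list of outputs from earlier rounds.

**Definition 2.3 (Call).** A call specifies a budget $E>0$, basic rules $\mathcal A_1,\dots,\mathcal A_m$, and a nondecreasing function $R$. A *best response* maximizes
$$R\big(F(\mathcal A_1(x,h)),\dots,F(\mathcal A_m(x,h))\big)\quad\text{over } x\in\mathcal X \text{ with } \|x\|\le E .$$
The call is *admissible* if every best response has norm $E$.

Admissibility excludes, for instance, constant rewards, to which everything is a best response. AJ derive it from a strict monotonicity condition on $R$ (their Lemma B.2). We impose it directly, because the features of an aggregate can be constant in $x$.

**Definition 2.4 (Elicitability).** A *run* is a sequence of rounds of admissible calls, each with one of its best responses. An output is *elicitable* if some agent produces it in some run. A vector is *attainable* if it is a basic aggregate of the outputs of a run.

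With one round, the elicitable outputs are exactly those of AJ. As in their model, the designer knows the instance and chooses among tied best responses. Proposition 4.5 shows that on almost all instances our systems create no ties.

## 3 A Mechanism for Interaction: Feature Refinement

### 3.1 Motivating example

**Example 3.1.** Take the instance of AJ's Example 3.2:
$$\alpha=\begin{bmatrix}1&0&2\\0&1&2\end{bmatrix},\qquad x_3\le x_1+x_2 .$$
The efficient outputs are the nonnegative combinations of $x^{(1)}=[1,0,1]$ and $x^{(2)}=[0,1,1]$. All of them satisfy $x_3\ge x_1$, and every monotone rule preserves this inequality. So no one-round system with monotone aggregation produces $[1,0,0]$.

Now elicit $x^{(1)}$ and $x^{(2)}$, and give a third agent budget $1$ and reward
$$F_1\big((x+x^{(2)})\wedge x^{(1)}\big)=f_1\big(\min(x_1,1)+2\big).$$
Its unique best response is $[1,0,0]$. The designer has rewarded dimension 1 alone, although no feature isolates it.

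The example rests on the identity
$$(x+y)\wedge y'=y+\big(x\wedge(y'-y)\big).\tag{1}$$
Inside a reward, addition and intersection compare the agent's output with a *difference* of earlier outputs.

### 3.2 Formalizing the mechanism

A *lattice* is a linear subspace of $\mathbb R^M$ that is closed under $\wedge$. Let $\mathrm{Lat}(S)$ be the smallest lattice containing $S$. The following description is standard.

**Fact 3.2.** Every lattice $V$ has a basis $\{u_B\}$, where the sets $B$ are disjoint and $u$ is positive on their union.

We call these sets the *blocks* of $V$, and write $Z(V)$ for the remaining, *unseen*, dimensions. When $V$ is generated by a history, two seen dimensions share a block exactly when they have always appeared in the same proportion.

The *refined feature matrix* $\alpha^V$ consists of the rows $\alpha_j$ together with their restrictions $(\alpha_j)_B$ to all blocks $B$. The next lemma shows that the designer can reward these refined features. The designer can also insist that the output contain a given draft $z$.

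**Lemma 3.3 (Feature refinement).** *Let $V\subseteq\mathrm{Lat}(h)$ be a lattice, let $z\in V_+$, and let $x\in\mathcal X$ be nonzero with $x\ge z$. There is a call whose set of best responses is*
$$D(V,z,x)=\{x'\in\mathcal X:\ x'\ge z,\ \ \alpha^Vx'\ge\alpha^Vx,\ \ \|x'\|\le\|x\|\}.$$

Conversely, no call can reward a departure from the known proportions for its own sake.

**Lemma 3.4 (Limit of refinement).** *Let the history lie in a lattice $V$, and let $x,x'\ge0$. Suppose that $x'_B$ is a multiple of $u_B$ for every block $B$, and that $\alpha^Vx'\ge\alpha^Vx$. Then every call rewards $x'$ at least as much as $x$. This remains true if calls may use any rules that are concave in the agent's own output.*

Lemma 3.3 follows from (1), and Lemma 3.4 from Jensen's inequality on each block. Appendix A gives the proofs.

## 4 Characterizing Multi-Turn Elicitability

### 4.1 A necessary and sufficient condition

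**Definition 4.1 (Stable lattice).** A lattice $V$ is *stable* if $\mathrm{Eff}(\alpha^V)\subseteq V$.

There is a smallest stable lattice. Indeed, if $V\subseteq V'$, then each block of $V$ is a union of blocks of $V'$. Each row of $\alpha^V$ is then a sum of rows of $\alpha^{V'}$, so $\mathrm{Eff}(\alpha^V)\subseteq\mathrm{Eff}(\alpha^{V'})$. It follows that the sequence
$$V_0=\{0\},\qquad V_{t+1}=\mathrm{Lat}\big(\mathrm{Eff}(\alpha^{V_t})\big)$$
increases and stays inside every stable lattice. Within $M$ steps it reaches a stable lattice, which we denote by $V^*$.

**Theorem 4.2 (Characterization).** *A nonzero output is elicitable if and only if it lies in $\mathcal X\cap V^*$. Each such output is elicitable with at most $M+1$ calls. The elicitable set is unchanged if calls may use all rules that are concave in the agent's own output.*

**Proof ideas.** While the lattice of the history is unstable, Lemma 3.3 elicits an output outside it and raises its dimension. Once it contains the target, the target can serve as the draft. Conversely, if the history lies in $V^*$, Lemma 3.4 shows that every output outside $V^*$ is matched in reward by a cheaper output inside it. The proofs for this section are in Appendix B.

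A final aggregation can leave the feasible set. The theorem determines exactly how far.

**Corollary 4.3 (Attainable vectors).** *A vector $y\ge0$ is attainable if and only if, for every $i\in[M]$, some $x\in\mathcal X\cap V^*$ satisfies $x\ge y$ and $x_i=y_i$. At most $2M$ calls are needed. If $L=0$, every attainable vector is a sum of outputs elicitable in one round.*

For a model whose outputs always involve every dimension, interaction typically gives all or nothing.

**Corollary 4.4 (Three calls).** *For almost every $C$ whose nonzero feasible outputs all have full support, and for every $\alpha$, one of the following holds:*

- *all elicitable outputs lie on a single ray; or*
- *every nonzero feasible output is elicitable with three calls in two rounds.*

### 4.2 Ties and simultaneous interaction

The positive results do not depend on favorable tie-breaking, except on degenerate instances.

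**Proposition 4.5.** *Fix $(C,\alpha)$. For almost every positive diagonal matrix $\Lambda$, every admissible call from Lemma 3.3 has a unique best response in the instance $(C\Lambda,\alpha\Lambda)$.*

The systems in Theorem 4.2, its corollaries and Theorem 5.1 use only these calls. In the other direction, letting agents react to each other simultaneously cannot guarantee an output outside $V^*$.

**Proposition 4.6.** *Let the history lie in $V^*$. Suppose that the rules in each reward may also take the other outputs of the current round as inputs, and that the functions $R$ are continuous. The resulting game has a mixed Nash equilibrium supported in $V^*$.*

### 4.3 Any other piecewise-linear rule is universal

Among piecewise-linear rules, the basic rules form a maximal family under which a prompting limitation can survive.

**Theorem 4.7 (Universality).** *Let $g$ be any piecewise-linear rule that is not basic, and allow calls to use compositions of $g$ with basic rules. Then, on every instance, every nonzero feasible output is elicitable with at most $M+1$ calls.*

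**Proof ideas.** A piecewise-linear rule that is not basic has a convex kink. Composing the rule with itself amplifies the kink until it rewards, almost exclusively, the amount by which an output exceeds a chosen point of the current lattice. Finitely many such scores force the agent out of the lattice whenever the target lies outside it. The proof also gives an adaptive procedure that needs no knowledge of $\mathcal X$ and works under arbitrary tie-breaking.

## 5 How Many Rounds Are Needed

Theorem 4.2 may use a round for each of the $M$ dimensions, and $M$ can be enormous. The next result removes the dependence on $M$.

**Theorem 5.1 (Upper bound).** *Every elicitable output is produced by a run with at most $M+1$ calls and at most $(L+2)(L2^L+1)$ rounds.*

The exponential dependence on $L$ is necessary, with the same base.

**Theorem 5.2 (Lower bound).** *For every sufficiently large $L$, there is an instance with $L$ constraints, $N=2$ features and $M=n+L$ dimensions, where $n=\Omega(2^L/L^{5/2})$, such that:*

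1. *every nonzero feasible output is elicitable, including the unit vector $e_M$;*
2. *in every run with at most $n-2$ rounds, all outputs vanish in coordinate $M$.*

In part 2, every aggregate of the outputs also vanishes in coordinate $M$, so $e_M$ cannot even be approximated. Since $n=M-O(\log M)$, the bound of $M+1$ calls is nearly tight as well.

**Key proof ideas.** A draft $z$ matters to the rest of the agent's answer through its load $Cz$ on the constraints. For each set $J$ of constraints, we track a subspace of loads that available drafts can offset while keeping $J$ binding. These $2^L$ subspaces can grow at most $L2^L$ times in total. While none of them grows, each block evolves independently of the others. We can keep all blocks of size at most $L+1$, so such a quiet period ends within $L+2$ rounds.

For the lower bound, we view constraints as goods and build a chain of activities, each of which consumes the bundle produced by the next. An activity that has not yet been seen is worth using only when all constraints in its bundle bind. If only consecutive bundles are disjoint, the designer can discover just one new activity per round. Both proofs are in Appendix C.

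## 6 Discussion

We have determined the reach of multi-turn systems built from addition and intersection, the number of rounds they need up to a factor $O(L^{9/2})$, and the effect of every other piecewise-linear rule.

**Conceptual insights for system designers.** Interaction based on addition and intersection draws its advantage from the model's limitations. Without constraints it adds nothing to parallel aggregation (Corollary 4.3). With constraints, the side effects that the model cannot avoid expose new dimensions to the designer. In Example 3.1 every nonzero feasible output is elicitable, whereas only multiples of $[0,0,1]$ are elicitable once the constraint is removed.

It also matters where a rule is applied. A majority vote over finished outputs stays in the lattice that they generate. The same vote is universal when it includes the agent's own output and is scored inside its reward.

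**Model limitations and extensions.** Definition 2.3 is one formalization of multi-turn prompting; AJ pose the direction without fixing a model. It assumes exact optimization and exact aggregation, and the aggregation weights may be large when two proportions are close. We have not tested the mechanism on language models, and we do not claim that $V^*$ can be computed in polynomial time. A natural next step is a quantitative theory with noisy outputs and bounded weights.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Fact 3.2

A lattice is closed under absolute values, since $|v|=-(v\wedge(-v))$. Let $u\in V$ be the sum of the absolute values of a basis. Every $v\in V$ vanishes outside the support of $u$. Call $i,k$ in this support equivalent if $v_i/u_i=v_k/u_k$ for all $v\in V$. Then $V$ lies in the span of the vectors $u_B$, where $B$ ranges over the equivalence classes.

Fix $i\in B$. If $v$ witnesses that $k$ is not equivalent to $i$, then $|v-(v_k/u_k)u|\in V$ vanishes at $k$ but not at $i$. The minimum of $u$ and one such vector for each $k$ is a positive multiple of $u_B$. Hence $u_B\in V$. ∎

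### A.2 Proof of Lemma 3.3

A *score* is a function $x'\mapsto F_j(\mathcal A(x',h))$. Given scores $G_1,\dots,G_m$, the call that *matches $x$* on them has budget $\|x\|$ and reward
$$\min\{0,\ G_1(x')-G_1(x),\ \dots,\ G_m(x')-G_m(x)\}.$$
The maximum value $0$ is attained at $x$. So the best responses are the feasible $x'$ with $\|x'\|\le\|x\|$ and $G_r(x')\ge G_r(x)$ for all $r$.

Consider the differences $y'-y$ of basic aggregates of $h$, counting $0$ as an aggregate. They form a subspace containing $h$. This subspace is a lattice, because
$$(y'-y)\wedge(w'-w)=\big((y'+w)\wedge(w'+y)\big)-(y+w).$$
So every $v\in V$ is such a difference. By (1), for each $j$ there is a score that is a strictly increasing function of $\alpha_j(x'\wedge v)$.

We match $x$ on the following scores, for every $j$.

- The features $F_j(x')$. These impose $\alpha x'\ge\alpha x$.
- For each block $B$, the scores for a multiple $v$ of $u_B$ whose entries on $B$ exceed $\|x\|$. Within the budget, $x'\wedge v=x'_B$, so these impose $\alpha x'_B\ge\alpha x_B$.
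- The scores for $v=z$. These impose $\alpha(x'\wedge z)\ge\alpha z$, which by Assumption 2.1 is equivalent to $x'\ge z$. ∎

### A.3 Proof of Lemma 3.4

Let $g(s,\eta)$ be a rule that is concave in $s$, where $\eta$ collects the inputs from the history. Put $a=g(1,0)\ge0$ and $\psi(s,\eta)=g(s,\eta)-as$. Then $\psi(s,0)=0$. Moreover, $\psi(\cdot,\eta)$ is concave, and $\psi(s,\eta)/s=g(1,\eta/s)-a\to0$ as $s\to\infty$. Hence $\psi(\cdot,\eta)$ is nondecreasing.

On $Z(V)$ the history is zero. At a coordinate $i$ of a block $B$ it equals $u_i\eta^B$, for a vector $\eta^B$ that depends only on $B$. Let $\mu_B=\alpha_ju_B$. Homogeneity and Jensen's inequality give
$$\alpha_j\,g(x,h)=a\,\alpha_jx+\sum_B\sum_{i\in B}\alpha_{ji}u_i\,\psi\Big(\frac{x_i}{u_i},\eta^B\Big)\le a\,\alpha_jx+\sum_{B:\,\mu_B>0}\mu_B\,\psi\Big(\frac{\alpha_jx_B}{\mu_B},\eta^B\Big).$$
The right side is nondecreasing in $\alpha^Vx$. With $x'$ in place of $x$, the inequality is an equality. So every score is at least as large at $x'$ as at $x$, and the claim follows because $R$ is nondecreasing. ∎

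## B Proofs for Section 4

We use two observations about efficiency.

First, by linear programming duality, $x\in\mathcal X$ is $\beta$-efficient if and only if there are $\nu,\gamma\ge0$ such that
$$\beta^\top\nu\le\mathbf 1+C^\top\gamma\ \text{ with equality on the support of } x,\qquad \gamma^\top Cx=0.\tag{2}$$
If $x$ is a sum of feasible vectors, the same multipliers work for each summand. So $\mathrm{Eff}(\beta)$ is a union of faces of $\mathcal X$.

Second, for $x\in\mathcal X$, let $\hat x$ be a feasible vector of least norm with $\alpha^{V^*}\hat x\ge\alpha^{V^*}x$. Then $\|\hat x\|\le\|x\|$, and $\hat x$ is $\alpha^{V^*}$-efficient, so $\hat x\in V^*$. By Lemma 3.4, $\hat x$ earns at least the reward of $x$ in every call whose history lies in $V^*$.

### B.1 Proof of Theorem 4.2

**Necessity.** Let $x$ be a best response to an admissible call whose history lies in $V^*$ and whose rules are concave in the agent's output. Then $\hat x$ is also a best response, so $\|\hat x\|=E=\|x\|$. Thus $x$ is $\alpha^{V^*}$-efficient, and $x\in V^*$. By induction on rounds, every output of every run lies in $V^*$.

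**Sufficiency.** Let $V=\mathrm{Lat}(h)$, which is initially $\{0\}$. If $V$ is not stable, choose $x\in\mathrm{Eff}(\alpha^V)\setminus V$. By efficiency, every point of $D(V,0,x)$ has norm $\|x\|$. So Lemma 3.3 gives an admissible call that produces $x$ and raises $\dim V$.

After at most $M$ such calls, $V$ is stable and therefore contains $V^*$. For a nonzero target $x\in\mathcal X\cap V^*$ we then have $D(V,x,x)=\{x\}$, so one more call produces it. ∎

### B.2 Proof of Corollary 4.3

A basic aggregate is a minimum of nonnegative combinations, and $\mathcal X\cap V^*$ is a convex cone. So the attainable vectors are the minima of finitely many points of this cone, which is the stated condition. At most $M$ points are needed, one for each coordinate. Each takes one call after the first $M$.

Now let $L=0$, and let $S=\{i:e_i\in\mathrm{Eff}(\alpha)\}$. The coordinate subspace $V=\mathbb R^S$ is contained in $V^*$. If $x_i>0$ for some $i\notin S$, we can replace $x_ie_i$ by a cheaper nonnegative vector whose features are at least as large. This lowers no entry of $\alpha^Vx$, so $x$ is not $\alpha^V$-efficient. Hence $V$ is stable and $V^*=\mathbb R^S$. Its nonnegative vectors are sums of efficient multiples of unit vectors. ∎

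### B.3 Proof of Corollary 4.4

For a set $J$ of $M-1$ constraints, let $v^J$ be the vector of signed maximal minors of the corresponding rows of $C$. Every extreme ray of $\mathcal X$ with full support is spanned by some $\pm v^J$.

For $J\ne J'$ and $i\neq k$, the polynomial $v^J_iv^{J'}_k-v^J_kv^{J'}_i$ in the entries of $C$ is not identically zero. Indeed, since $|J\cap J'|\le M-2$, we can let the rows in $J$ be the unit vectors other than $e_i$, and the rows in $J'$ the unit vectors other than $e_k$. The value is then $\pm1$. Discard the null set on which one of these polynomials vanishes. For the remaining $C$, any two distinct extreme rays generate a lattice whose blocks are singletons, and this lattice is $\mathbb R^M$.

If $\mathrm{Eff}(\alpha)$ is a single ray, its span $V$ has the single block $[M]$. Then $\alpha^V$ has no new rows, so $V$ is stable and the first case holds. If $\mathrm{Eff}(\alpha)$ is larger, it contains two extreme rays, because it is a union of faces. Elicit a point of each in the first round. In the second round, apply Lemma 3.3 with the target as the draft. ∎

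### B.4 Proofs of Propositions 4.5 and 4.6

**Proposition 4.5.** Consider the finite family of row vectors consisting of the unit vectors, the rows of $C$, and all $(\alpha_j)_B$ with $B\subseteq[M]$. Only finitely many lines $\mathbb Rd$ arise as common kernels of subfamilies. For almost every $\Lambda$, all of them satisfy $\mathbf 1^\top\Lambda^{-1}d\ne0$.

In the rescaled instance, the best responses to an admissible call from Lemma 3.3 form the bounded face on which $\mathbf 1^\top x'$ is minimized over a polyhedron. Up to scalars, the rows defining this polyhedron are members of the family multiplied by $\Lambda$. An edge of the face would have a direction $\Lambda^{-1}d$ with $\mathbf 1^\top\Lambda^{-1}d=0$. So the face is a point. ∎

**Proposition 4.6.** Restrict each agent to outputs in $V^*$. The restricted game has nonempty compact strategy sets and continuous payoffs, so it has a mixed equilibrium [Glicksberg, 1952]. Against every profile in $V^*$, an unrestricted deviation $x$ earns no more than the permitted deviation $\hat x$, which does not depend on the profile. So this is also an equilibrium of the full game. ∎

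### B.5 Proof of Theorem 4.7

**Finding a kink.** A concave piecewise-linear rule is the minimum of the linear forms with which it agrees on open sets. These forms are nonnegative on the orthant, so such a rule is basic. Hence $g$ is not concave, and along some segment its slope increases at an interior point.

Choose a short subsegment, with endpoints $p,q\in\mathbb R^k_{\ge0}$, that is centered at this point and has no other breakpoint. By homogeneity,
$$g(sp+rq)=\beta s+\beta'r+\kappa|s-r|\quad\text{for all } s,r\ge0,$$
where $\kappa>0$. Add nonnegative multiples of $s$ and $r$ so that the two linear coefficients are equal and exceed $\kappa$, and then rescale. This yields the available rule
$$G(s,r)=\tfrac12(s+r)+\tfrac\theta2|s-r|,\qquad 0<\theta<1.$$

**Amplifying it.** Let $G_1=G$ and $G_{n+1}(s,r)=G(G_n(s,r),r)$. Writing $t^+=\max(t,0)$, induction gives
$$G_n(s,r)=r+\big(\tfrac{1+\theta}2\big)^n(s-r)^+-\big(\tfrac{1-\theta}2\big)^n(r-s)^+ .$$

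**Leaving the lattice.** Let $x^*$ be the target, and suppose that $x^*\notin V=\mathrm{Lat}(h)$. The set $Q=\{w\in V_+:\|w\|\le\|x^*\|\}$ is compact. Fix $w\in Q$. We have $w\not\ge x^*$, since otherwise $w=x^*$. By Assumption 2.1, $\alpha_j(x^*-w)^+>0$ for some $j$. Write $w=y'-y$ as in Appendix A.2, and put
$$\mathcal A(x)=G_n(x+y,y')=y'+\big(\tfrac{1+\theta}2\big)^n(x-w)^+-\big(\tfrac{1-\theta}2\big)^n(w-x)^+ .$$
For large $n$, we have $\alpha_j\mathcal A(x^*)>\alpha_jy'=\alpha_j\mathcal A(w)$. By continuity, this score ranks $x^*$ strictly above a neighborhood of $w$.

Finitely many such neighborhoods cover $Q$. The call that matches $x^*$ on the corresponding scores has no best response in $Q$, so each of its best responses raises $\dim V$. After at most $M$ such calls, $x^*\in V$. One more call, with best-response set $D(V,x^*,x^*)=\{x^*\}$, produces the target.

This procedure uses only the features, the target and the observed outputs, and it succeeds under any tie-breaking. To make its calls admissible, lower each budget to the least norm of a best response. This norm is positive because $0\in Q$, and the new best responses form a nonempty subset of the old ones. ∎

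## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Completions.** Let $U$ be a lattice. Call $y\ge0$ a *completion for $U$* if there are a draft $z\in U_+$, a vector $\gamma\in\mathbb R^L_{\ge0}$, and a nonnegative combination $c$ of the rows of $\alpha^U$ such that, with $p=\mathbf 1+C^\top\gamma$,
$$C(z+y)\le0,\qquad\gamma^\top C(z+y)=0,\qquad c\le p\ \text{ with equality on the support of } y.\tag{3}$$
Put $x=z+y$. Every $x'\in D(U,z,x)$ satisfies
$$\|x'\|\ \ge\ p\cdot x'\ \ge\ p\cdot z+c\cdot(x'-z)\ \ge\ p\cdot z+c\cdot y\ =\ p\cdot x\ =\ \|x\|.$$
So if $U\subseteq\mathrm{Lat}(h)$ and $y\ne0$, one admissible call produces $x$, and thereby adds $y=x-z$ to the lattice of the history.

Let $U_0=\{0\}$, and let $U_{t+1}$ be the lattice generated by $U_t$ and all completions for $U_t$. At most $\dim U_{t+1}-\dim U_t$ completions are needed to generate it, and their calls can share a round. Hence some run with $t$ rounds and at most $M$ calls generates a lattice containing $U_t$.

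By (2), every $\alpha^{U}$-efficient output is a completion for $U$ with $z=0$. So if $U_{t+1}=U_t$, then $U_t$ is stable and contains $V^*$, and a call in round $t+1$ produces the target. It remains to show that this happens with $t+1\le(L+2)(L2^L+1)$.

**Lemma C.1.** *Every block of every $U_t$ has at most $L+1$ elements.*

*Proof.* Given a completion $y$, consider the polytope of vectors $y'\ge0$ supported within the support of $y$, with $Cy'=Cy$ and $\|y'\|=\|y\|$. All of its points satisfy (3) with the same $z,\gamma,c$. Its vertices have at most $L+1$ nonzero entries, and $y$ is a convex combination of them. So $U_t$ is generated by vectors with at most $L+1$ nonzero entries. Each block meets the support of some generator, and that support is a union of blocks. ∎

**A potential.** For $J\subseteq[L]$, define a convex cone and its largest subspace:
$$\Gamma_J(U)=\{Cz+\sigma:\ z\in U_+,\ \sigma\in\mathbb R^L_{\ge0},\ \sigma_J=0\},\qquad W_J(U)=\Gamma_J(U)\cap\big(-\Gamma_J(U)\big).$$
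Both increase with $U$. Hence $\Psi_t=\sum_{J}\dim W_J(U_t)$ is a nondecreasing sequence of integers in $[0,L2^L]$.

**Lemma C.2.** *Suppose that $\Psi_{t-1}=\Psi_{t+1}$. Then $Z(U_{t+1})=Z(U_t)$, and every common block of $U_{t-1}$ and $U_t$ is a block of $U_{t+1}$.*

*Proof.* Let $y$ be a completion for $U_t$, with data $z,\gamma,c$, and let $J$ be the support of $\gamma$. Let $P$ be either $Z(U_t)$ or a common block of $U_{t-1}$ and $U_t$. We claim that $y_P$ is already a completion for $U_{t-1}$, with the same $\gamma$.

We first find a draft. For every block $B$ of $U_t$, the vector $y_B$ lies in $U_{t+1}$, since it is the minimum of $y$ and a large multiple of $u_B$. So in both cases $y_P$ and $z+y-y_P$ are nonnegative vectors of $U_{t+1}$. By (3), the slack $\sigma=-C(z+y)$ is nonnegative and vanishes on $J$. Thus both
$$Cy_P\qquad\text{and}\qquad -Cy_P=C(z+y-y_P)+\sigma$$
lie in $\Gamma_J(U_{t+1})$. Therefore $Cy_P\in W_J(U_{t+1})$, and this subspace equals $W_J(U_{t-1})$ by hypothesis. So $-Cy_P=Cz'+\sigma'$ for some $z'\in(U_{t-1})_+$ and some $\sigma'\ge0$ that vanishes on $J$. This gives the first two conditions of (3) for $y_P$ with draft $z'$.

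We next find a suitable combination $c'$ of the rows of $\alpha^{U_{t-1}}$. If $P=Z(U_t)$, keep only the terms of $c$ that use unrestricted rows of $\alpha$. If $P$ is a common block, take $c'=c_P$, which is a nonnegative combination of the rows $(\alpha_j)_P$. In both cases $c'\le c\le p$ and $c'=c$ on $P$. This proves the claim.

It follows that $y_P\in U_t$. For $P=Z(U_t)$, this means $y_P=0$. For a common block $P$, it means that $y_P$ is a multiple of the basis vector of that block. These properties hold for all generators of $U_{t+1}$, and they are preserved by linear combinations and minima. So they hold throughout $U_{t+1}$. ∎

**Counting rounds.** Divide the first $(L+2)(L2^L+1)$ steps into $L2^L+1$ consecutive windows of length $L+2$. The potential is constant on one of them, say $\Psi_s=\Psi_{s+L+2}$. Lemma C.2 then applies for $s+1\le t\le s+L+1$.

Call a block of $U_t$ *new* if it is not a block of $U_{t-1}$. For these $t$, a new block of $U_{t+1}$ avoids $Z(U_t)$, so it is a proper subset of a block of $U_t$. That block has split, so by Lemma C.2 it is itself new. Hence the largest size of a new block drops at each step. By Lemma C.1, it is at most $L+1$ in $U_{s+1}$. So $U_{s+L+2}$ has no new block, and $U_{s+L+2}=U_{s+L+1}$. ∎

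### C.2 Proof of Theorem 5.2

**The bundles.** We need sets $I_1,\dots,I_n\subseteq[L]$ such that

(a) $I_k\cap I_m=\emptyset$ if and only if $|k-m|=1$;

(b) each set has at least two elements, and none contains another.

Ning [2026, Corollary 4.1] proves that the disjointness graph on the $r$-subsets of $[2r+1]$ has an induced path with $\Omega(4^r/r^{5/2})$ vertices. Taking $r=\lfloor(L-1)/2\rfloor$ gives such sets with $n=\Omega(2^L/L^{5/2})$. Appendix C.3 gives an elementary substitute that loses only a polynomial factor.

**The instance.** Put $I_{n+1}=\emptyset$, $\varepsilon=1/n$ and $w_k=|I_k|-\frac12$. Denote the unit vectors of $\mathbb R^M$ by $s_1,\dots,s_L,a_1,\dots,a_n$, and write an output as
$$x=\sum_{l=1}^L\xi_l\,s_l+\sum_{k=1}^n\lambda_kw_k\,a_k .$$
For each *good* $l\in[L]$, one constraint requires that supply cover demand:
$$\xi_l+\sum_{k:\ l\in I_k}\lambda_k\ \ge\ \varepsilon\sum_{k:\ l\in I_{k+1}}\lambda_k .$$
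Thus activity $k$ supplies the bundle $I_k$ slightly more cheaply than the single-good activities $s_l$ do, and it demands a little of $I_{k+1}$. The output $a_n=e_M$ is feasible.

Let the columns $\alpha s_1,\dots,\alpha s_L,\alpha a_1$ be distinct vectors in $\mathbb R^2_{>0}$ of Euclidean length one. For $k\ge2$, let $\alpha a_k=(\eta,\eta)$, where $L\eta$ is the smallest entry of the preceding columns. All columns have Euclidean length at most one.

**Part 1.** By Theorem 4.2, it suffices to show that $V^*=\mathbb R^M$. In this part, "efficient" means $\alpha^{V^*}$-efficient, so efficient outputs lie in $V^*$. Say that $x'\in\mathcal X$ *dominates* $x$ if $\alpha^{V^*}x'\ge\alpha^{V^*}x$. If $e_i\in V^*$, then $\{i\}$ is a block, and domination implies $x'_i\ge x_i$.

For $y\ge0$ we have $\|\alpha y\|_2\le\|y\|$. So each $s_l$ is efficient and lies in $V^*$.

Next consider the feasible output $x=z+w_1a_1$, where $z=\varepsilon\sum_{l\in I_2}s_l$. An output that dominates it has the form $z+y$, with $y\ge0$ and $\alpha y\ge w_1\alpha a_1$. Hence $\|y\|\ge w_1$. So $x$ is efficient, and $a_1\in V^*$.

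Suppose that $a_k\in V^*$ with $k<n$, and consider the feasible output
$$x=z+\varepsilon w_{k+1}a_{k+1},\qquad z=w_ka_k+\varepsilon^2\sum_{l\in I_{k+2}}s_l .$$
An output that dominates it has the form $z+y$ with $y\ge0$. The draft $z$ demands $\varepsilon$ of each good in $I_{k+1}$ and, by (a), supplies none of them. So $y$ supplies at least $\varepsilon|I_{k+1}|$ of these goods in total. Per unit of norm, $a_{k+1}$ supplies $|I_{k+1}|/w_{k+1}>1$ of them. By (b), every other dimension supplies at most $1$. Hence $\|y\|\ge\varepsilon w_{k+1}$. So $x$ is efficient, and $a_{k+1}\in V^*$. By induction, $V^*=\mathbb R^M$.

**Part 2.** Let $S_t$ be the lattice spanned by $s_1,\dots,s_L,a_1,\dots,a_t$. We claim that, for $1\le t\le n-2$, a best response $x$ to an admissible call with history in $S_t$ lies in $S_{t+1}$. The empty history lies in $S_1$, so the claim puts the outputs of the first $n-2$ rounds in $S_{n-1}$, as required.

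Suppose instead that $\lambda_m>0$ for some $m\ge t+2$. Let $k$ maximize $\lambda_k$. Every good in $I_k$ has supply at least $\lambda_k>0$ and demand at most $\varepsilon(n-1)\lambda_k$, so its constraint is slack. If $k>t$, put $r=k$. If $k\le t$, put $r=m$; then $I_r$ meets $I_k$ by (a). In both cases $r>t$, $\lambda_r>0$, and the constraint of some good $l_0\in I_r$ is slack.

For small $\delta>0$, let
$$x'=x-\delta w_ra_r+\delta\sum_{l\in I_r\setminus\{l_0\}}s_l .$$
Only the supply of $l_0$ falls, and no demand rises, so $x'$ is feasible. No coordinate of $S_t$ decreases. Also $\alpha x'\ge\alpha x$, because $r\ge2$, $w_r\le L$, and at least one $s_l$ is added. By Lemma 3.4 with $V=S_t$, the output $x'$ earns at least the reward of $x$. But $\|x'\|=\|x\|-\delta/2$, which contradicts admissibility. ∎

### C.3 An elementary family of bundles

For completeness, we construct sets satisfying (a) and (b) with $n=\Omega(2^L/L^{9/2})$. Let $b=\lceil\log_2L\rceil$ and $m=L-4b-2$. Split the goods into $[m]$, two sets $R_0,R_1$ of size $2b$, and two elements $\mathsf o,\mathsf e$.

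List all $\lfloor m/2\rfloor$-subsets of $[m]$ as $A_1,\dots,A_q$, so that consecutive sets differ by one exchange. This is the revolving-door order [Knuth, 2011]. Encode the residues modulo $m$ by distinct $b$-subsets of $R_0$, and likewise of $R_1$. Let $D_k\subseteq R_{k\bmod2}$ encode the sum of the elements of $A_k$. Define
$$I_{2k-1}=\{\mathsf o\}\cup A_k\cup D_k\quad(k\le q),\qquad I_{2k}=[L]\setminus(I_{2k-1}\cup I_{2k+1})\quad(k<q).$$

Odd-indexed sets share $\mathsf o$, even-indexed sets share $\mathsf e$, and consecutive sets are disjoint. Suppose that $I_{2j-1}$ is disjoint from $I_{2k}$, and let $k'\in\{k,k+1\}$ have the parity of $j$. Then $D_j=D_{k'}$ and $A_j\subseteq A_k\cup A_{k+1}$. The sets $A_j$ and $A_{k'}$ each omit one element of this union, and their sums agree modulo $m$. So $j=k'$, which proves (a).

Sets with indices of the same parity are distinct and have equal size, and the elements $\mathsf o,\mathsf e$ exclude all other containments. This gives (b). Finally, $n=2q-1=\Omega(2^m/\sqrt m)=\Omega(2^L/L^{9/2})$.
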